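# Window Turnover and the Limits of Rolling Window Selection in FAR Models with Smooth Instabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** For factor-augmented regression (FAR) models with smoothly changing parameters, existing bounds on the excess loss of a rolling-window forecast are of order $T^{-2/3}$ at best. We show that the scope for improvement depends on the turnover $V$, the average absolute change in window size between successive forecast dates. We study one-step forecasts with twice differentiable parameters, strong factors, exogenous regressors and Gaussian regression errors. The number of series $N$ exceeds $T^{2/3}$, and the shortest candidate window $\underline R$ lies between $T^{1/3}$ and $T^{2/3}$, with polynomial margins. Up to logarithmic factors, the minimax average excess loss is
$$T^{-2/3}\min\{1,\omega/V\}+\sqrt{\underline R}/T+T^{-4/5}+1/N,$$
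where $\omega=1$ with one regressor and $\omega=\underline R$ with two or more. In every model with nondegenerate drift and regressors, the first two terms are lower bounds even for windows chosen in hindsight. In such models with at least three regressors, we also find the exact optimal constant for turnover between a power of $\log T$ and nearly $\underline R$.

## 1 Introduction

Forecasters with many economic series often reduce them to a few principal components and regress the target on these components (Stock and Watson, 2002; Bai and Ng, 2006). When coefficients and loadings drift, both steps use a window of recent observations, whose length must be chosen.

Inoue, Jin and Rossi (2017) choose it by matching the rolling forecast to a local linear pilot forecast. Djogbenou (2026) extends their method to estimated factors. For a window of size $R$, he bounds the excess conditional mean squared forecast error (MSFE) by $O_P(1/R+1/N+R^2/T^2)$. His bound for the pilot has the same form. Neither bound falls below $T^{-2/3}$, although twice differentiable functions can be estimated with squared error $T^{-4/5}$ (Stone, 1980). This theory, like that of Hirano and Wright (2022), concerns a single forecast date.

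In practice, the window is chosen again every period. Fixed and expanding windows never readmit a discarded observation. Neither do the adaptive windows of Bifet and Gavaldà (2007) and the memory-saving algorithm of Huang and Wang (2023). When only the speed of the drift is bounded, a rule of this kind can be rate optimal (arXiv:2612.43520).

With smoother drift, the limits of such rules do not follow from a bias–variance calculation, because a data-dependent window can make bias and noise cancel. The lower bound of Foo and Chang (2026), for example, requires externally chosen weights. Related gains from location-dependent bandwidths appear in density estimation (Hazelton, 1998; Devroye and Lugosi, 2000). We know of no earlier result that relates the gain from selection to the movement of the window over time.

This paper establishes that relation under the conditions summarized in the abstract and stated in Section 3. Up to logarithmic factors, and with nondegenerate drift and regressors for the lower bounds, there are three conclusions.

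1. A window that never readmits discarded data cannot beat $T^{-2/3}$, even if it is chosen with knowledge of the parameters and of future data.
2. With two or more regressors, such as a factor and an intercept, no gain is possible until the average change in window size per period exceeds the shortest candidate window. With one regressor, this threshold is one observation per period.
3. Above the threshold, the best attainable loss is inversely proportional to turnover until it reaches a floor. Feasible modifications of Djogbenou's criterion attain this frontier.

With at least three regressors, we also give a feasible rule that is asymptotically loss efficient among all rules whose turnover is a logarithmic factor below the threshold.

Section 2 describes the framework and Section 3 states the results. Section 4 gives an example and Section 5 concludes. Proofs are in Appendix A.

All statements are for large $T$, and $c,C$ are positive constants. We write $\kappa$ for a power of $\log T$ whose exponent depends only on the constants in the assumptions and may change between lines. We fix $K=(\log T)^k$, with $k$ large enough to dominate the finitely many such factors in the proofs. Both $a\prec b$ and $b\succ a$ mean $a\le(\log T)^Cb$, where the exponent may depend on $k$. Matrix norms are operator norms, and $n=\lfloor T^{2/3}\rfloor$.

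## 2 Settings and Framework

We use the model of Djogbenou (2026) at horizon one:
$$y_{t+1}=\mu_t+\varepsilon_{t+1},\qquad \mu_t=\delta(t/T)^\top z_t,\qquad x_t=\Lambda(t/T)f_t+e_t .$$
The vector $x_t\in\mathbb R^N$ is observed. The regressor $z_t=(f_t^\top,w_t^\top)^\top$ contains $r\ge1$ latent factors and $q\ge0$ observed variables. Accordingly, $\delta=(\alpha^\top,\beta^\top)^\top$. The numbers $r$ and $p=r+q$ are fixed and known.

At date $t$, the forecast $\hat y_{t+1,R}$ extracts $r$ principal components from $x_{t-R+1},\dots,x_t$. It regresses $y_{s+1}$ on these components and $w_s$ for $t-R<s<t$, and evaluates the fit at $s=t$.

The pilot $\ddot y_{t+1}$ does the same with $R_0=\lfloor T^{4/5}\rfloor$, adding the products of the regressors with $(s-t)/T$. Its components $\tilde f_s^0$ are normalized to have identity sample second moment. Djogbenou's pilot replaces $\tilde f_t^0$ by a local linear refinement $\ddot f_t$, but the two coincide. Indeed, the normal equations for his local linear loadings $\ddot\Lambda$ give $\ddot f_t=\tilde V^{-1}(\tilde\Lambda^\top\ddot\Lambda/N)\tilde f_t^0$, where $\tilde\Lambda$ and $\tilde V$ hold the principal component loadings and eigenvalues. The identity $\tilde\Lambda^\top x_s/N=\tilde V\tilde f_s^0$ then gives $\tilde\Lambda^\top\ddot\Lambda/N=\tilde V$.

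Put $D_t(R)=\hat y_{t+1,R}-\mu_t$. The excess conditional MSFE and its feasible counterpart are
$$C_t^0(R)=D_t(R)^2,\qquad C_t(R)=(\hat y_{t+1,R}-\ddot y_{t+1})^2 .$$

Forecasts are made at the dates $\mathcal T=\{\lceil T/2\rceil,\dots,T\}$. A *schedule* is any random sequence $(R_t)_{t\in\mathcal T}$ with values in $\Theta=\{\underline R,\dots,\overline R\}$. It may depend on the parameters, the latent factors and future data. It is *feasible* if $R_t$ depends only on observations up to date $t$. Its risk and turnover are
$$\mathcal L=\frac1{|\mathcal T|}\,\mathrm E\sum_{t\in\mathcal T}\ell_t,\qquad \mathcal V=\frac1{|\mathcal T|}\,\mathrm E\sum_{t,t+1\in\mathcal T}|R_{t+1}-R_t|,$$
where $\ell_t=\min\{1,C_t^0(R_t)\}$. The truncation avoids moment conditions on nearly singular regressions, and it only strengthens the lower bounds.

A schedule that never readmits discarded data satisfies $R_{t+1}\le R_t+1$. Its increases sum to at most $|\mathcal T|$ and its decreases to at most $|\mathcal T|+\overline R$. Hence $\mathcal V\le3$ whenever $\overline R\le|\mathcal T|$.

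## 3 Main Results

We work under the following conditions.

**Assumption 1** (Smoothness and strong factors). The function $\delta(\cdot)$ and the rows of $\Lambda(\cdot)$ are nonrandom. They and their first two derivatives are bounded by $C$ on $[0,1]$. The eigenvalues of $\Lambda(u)^\top\Lambda(u)/N$ are at least $1/C$.

**Assumption 2** (Regressors and idiosyncratic errors). There is a symmetric matrix $\Sigma$ with eigenvalues in $[1/C,C]$, and there are numbers $\gamma_{st}=\gamma_{ts}$ with $\max_t\sum_s|\gamma_{st}|\le C$. With probability at least $1-CT^{-4}$, for all dates $s,t$ and all intervals of dates $I$:

- (a) $\|z_t\|\le(\log T)^C$ and $\|\sum_{s\in I}(z_sz_s^\top-\Sigma)\|\le(\log T)^C|I|^{1/2}$;
- (b) $\|\Lambda(s/T)^\top e_t\|$ and $|e_s^\top e_t-N\gamma_{st}|$ are at most $(\log T)^C\sqrt N$.

**Assumption 3** (Regression errors). The $\varepsilon_t$ are i.i.d. $N(0,1)$ and independent of the process $(z_t,e_t)$.

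**Assumption 4** (Dimensions and candidate windows). For a fixed $\eta>0$,
$$N\ge T^{2/3+\eta},\qquad T^{1/3+\eta}\le\underline R\le T^{2/3-\eta},\qquad T^{2/3+\eta}\le\overline R\le T^{1-\eta}.$$

Assumption 2 allows serial and cross-sectional dependence. Assumption 3 is stronger than Djogbenou's conditions and excludes lagged dependent variables. Assumption 4 replaces his conditions on the candidate set. No feasible forecast can improve on $T^{-2/3}$ in the minimax sense unless $N\gg T^{2/3}$. In that range, his requirement $\sqrt N/R\to0$ already forces $R\gg T^{1/3}$.

The drift that matters for forecasting is
$$d(u)=\delta'(u)-\begin{pmatrix}G(u)^\top\alpha(u)\\0\end{pmatrix},\qquad G=(\Lambda^\top\Lambda)^{-1}\Lambda^\top\Lambda',$$
where primes denote derivatives. It is bounded and Lipschitz. Write $d_t=d(t/T)$ and $S_t=\sum_{s=2}^tz_{s-1}\varepsilon_s$, and define
$$\Delta_t(R)=\Sigma^{-1}\frac{S_t-S_{t-R}}R-\frac R{2T}\,d_t,\qquad \rho(R)=\frac1R+\frac1{\sqrt N}+\frac{R^2}{T^2},\qquad \rho_0=T^{-2/5}+\frac1{\sqrt N}.$$

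**Theorem 1** (Uniform expansion). *Under Assumptions 1–4, with probability $1-O(T^{-4})$, for all $t\in\mathcal T$ and $R\in\Theta$,*
$$|D_t(R)-z_t^\top\Delta_t(R)|\le\kappa\rho(R),\qquad |\ddot y_{t+1}-\mu_t|\le\kappa\rho_0 .$$

As a function of $R$, the forecast error is thus approximately a rescaled random walk plus a drift. It usually crosses zero, and the pilot is accurate enough to locate a crossing. When $p\ge2$, the crossings depend on the direction of $z_t$, which can change every period. The next assumption ensures that it does, and that drift is present.

**Assumption 5** (Nondegeneracy).

- (a) $\|d(u)\|\ge1/C$ on $[1/2,1]$.
- (b) For each $t\in\mathcal T$ with $t<T$, the following event has probability at least $1/C$: $|z_t^\top d_t|\ge1/C$ and, if $p\ge2$, both singular values of the $p\times2$ matrix $(z_t,z_{t+1})$ are at least $1/C$.

Let $\omega=1$ if $p=1$ and $\omega=\underline R$ if $p\ge2$. Set
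$$\psi(V)=T^{-2/3}\min\{1,\omega/V\}+\sqrt{\underline R}/T .$$

**Theorem 2** (Lower bound). *Under Assumptions 1–5, every schedule with $\mathcal V\le V$, feasible or not, has $\mathcal L\succ\psi(V)$.*

The bound holds in each model, and it remains valid for any subset of the candidate windows. Taking $V=3$ shows that windows that never readmit data have $\mathcal L\succ T^{-2/3}$.

**Theorem 3** (Optimality). *Suppose that Assumptions 1–4 hold. For every $V\ge0$, some feasible schedule satisfies $\mathcal V\le V$ and*
$$\mathcal L\prec\psi(V)+T^{-4/5}+1/N .$$
*It is the fixed window $n$, or Rule A or B below, with tuning that depends on the model only through the constants in the assumptions.*

*Conversely, let $C$ be large enough, and consider all models satisfying Assumptions 1–3. Every feasible schedule with $\mathcal V\le V$ throughout this class has $\mathcal L\succ\psi(V)+T^{-4/5}+1/N$ in some model of the class.*

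The terms $T^{-4/5}$ and $1/N$ are the classical costs of estimating a smooth function and the current factor. Suppose that $N\ge T^{4/5}$. Up to logarithmic factors, rolling windows then reach $T^{-4/5}$ exactly when $\underline R\le T^{2/5}$ and $V\ge T^{2/15}\omega$.

For $p\ge3$, the flat part of the frontier can be determined without logarithmic factors. Let $W$ be a standard Brownian motion in $\mathbb R^p$ and $\iota$ a unit vector. Define
$$c_p=\mathrm E\inf_{v>0}\Big\|\frac{W(v)}v+v\iota\Big\|^2,\qquad A_T=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\Big(\frac{d_t^\top\Sigma d_t}4\Big)^{1/3}.$$

**Theorem 4** (Loss efficiency). *Suppose that Assumptions 1–5 hold, $p\ge3$, and $K^2\le V\le\underline R/K^3$. Then $0<c_p<\infty$, Rule C below has turnover at most $K^2$, and*
$$\mathcal L(\text{Rule C})\sim\inf_{\mathcal V\le V}\mathcal L\sim c_pA_T\,T^{-2/3},$$
*where the infimum includes infeasible schedules.*

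This is a counterpart, for average loss and limited turnover, of Theorem 3 in Djogbenou (2026). It requires no assumed lower bound on the infeasible loss. Throughout the stated range, additional turnover has no first-order value.

**Algorithm.** Rules A and B take a target loss $\chi\in[\chi_0,1/n]$, where $\chi_0=\max\{\sqrt{\underline R}\,n^{-3/2},K\rho_0^2\}$.

*Rule A* (for $p\ge2$).

1. Set $b=\underline R/(n\chi)^2$ and divide $\mathcal T$ into blocks of $\underline R$ dates.
2. At date $t$, compute $\Phi_t=\min_{R\in\Theta}\{C_t(R)+R/(nb)\}$.
3. Within each block, use the minimizer until the first date with $\Phi_t>1/n$. At that date, switch to the window $n$ for the rest of the block.

*Rule B* (for $p=1$).

1. Set $a=n^3\chi^2$ and $m(R)=\chi\sqrt n\,R^{3/2}$. Use the window $n$ until the first review.
2. At a review date $t$, select the largest $R\in[a,n]$ with $C_t(R)\le m(R)/R^2$, and hold it for at least $m(R)$ periods. If there is none, hold the window $n$ for at least $a$ periods.
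3. Hold a review as soon as no holding period is running and $|\tilde f_t^0|\ge1/2$.

*Rule C* (for $p\ge3$).

1. Divide $\mathcal T$ into blocks of $\lfloor n/K\rfloor$ dates, and use the window $n$ in the first.
2. In each later block, use the $R\in[n/\log T,\,n\log T]$ that minimizes the average of $C_s(R)$ over the preceding block.

## 4 An Example

In DGPs 5, 6, 11 and 12 of Djogbenou (2026), $z_t=(f_t,1)^\top$ with a stable Gaussian autoregressive factor. The parameters are $\alpha(u)=1+2u$, $\beta(u)=1+4u$ and $\lambda_i(u)=\lambda_{i0}+2u$.

Condition on the draws of the loadings and variances, with $N^{-1}\sum_i\lambda_{i0}^2$ bounded away from zero. Assumptions 1 and 3 are immediate. Assumption 2 follows from tail bounds for Gaussian linear and quadratic forms. The second coordinate of $d(u)$ equals 4, which gives Assumption 5(a). Part (b) holds on the event $\{|f_t|\le c,\ 1\le f_{t+1}\le2\}$ for small $c$.

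Theorem 2 therefore applies with $\omega=\underline R$ whenever Assumption 4 holds. Take $\underline R=T^{2/5}$ and $N\ge T^{4/5}$. Up to logarithmic factors, the best risk in these designs is:

| Permitted turnover | Best risk |
|---|---|
| $V\le T^{2/5}$ | $T^{-2/3}$ |
| $T^{2/5}\le V\le T^{8/15}$ | $T^{-4/15}/V$ |
| $V\ge T^{8/15}$ | $T^{-4/5}$ |

These are asymptotic statements. Djogbenou's simulations use windows no shorter than $T^{4/5}$, a choice outside Assumption 4.

## 5 Conclusion

Under our assumptions, selecting a rolling window can improve the rate $T^{-2/3}$, but only if discarded observations are repeatedly brought back. With two or more regressors, a polynomial improvement requires the window to move by more than its minimum length in an average period. We have not determined the logarithmic factors in Theorems 2 and 3. Windows shorter than $T^{1/3}$, non-Gaussian regression errors, lagged dependent variables and longer horizons are not covered.

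## Appendix A: Proofs of Results

Let $\mathcal G$ be the event that the inequalities of Assumption 2 hold and that $|\varepsilon_t|\le\kappa$ and $\|S_t-S_s\|\le\kappa|t-s|^{1/2}$ for all $s,t$. Conditional Gaussian tail bounds give $P(\mathcal G^c)=O(T^{-4})$. We prove Theorem 1 on $\mathcal G$. Events of probability $O(T^{-4})$ are negligible in every bound below, so we discard them without further comment.

Assumption 4 implies that, for $R\in\Theta$,
$$\kappa\{\rho(R)+R^{-3/4}\}\le T^{-c}\big(R^{-1/2}+R/T\big),\qquad R^{-1/2}+R/T\ge c\min(R,n)^{-1/2}.\tag{A.1}$$
We also use
$$R^{-1/2}\le CK^{-3/2}R/T\quad\text{for }R\ge nK.\tag{A.2}$$

Say that date $t$ has a *crossing* at $R$ if $z_t^\top\Delta_t(R)\cdot z_t^\top\Delta_t(R+1)\le0$. We state four lemmas, prove the theorems, and then prove the lemmas.

**Lemma A.1.** *Fix $t\in\mathcal T$ and condition on a realization of $(z_s,e_s)_s$ satisfying the inequalities of Assumption 2. On an enlarged space, there is a standard Brownian motion $W$ in $\mathbb R^p$ such that, with probability $1-O(T^{-4})$, for all $1\le v\le T/4$,*
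$$\|\Sigma^{-1/2}(S_t-S_{t-\lfloor v\rfloor})-W(v)\|\le\kappa v^{1/4},\qquad \|W(v)\|\le\sqrt v\log T .$$

**Lemma A.2.** *Let $B$ be a standard scalar Brownian motion, $1\le a\le b\le T$ and $|g|\le1/\log T$. Then*
$$P\big(B(v)\ge g\sqrt v\text{ for all }v\in[a,b]\big)\asymp\sqrt{a/b}.$$

**Lemma A.3.** *Suppose that Assumptions 1–4 hold.*

1. *On $\mathcal G$, a crossing at $R\in[\underline R,n]$ implies $C_t(R)\le\kappa(R^{-2}+\rho_0^2)$.*
2. *Let $\underline R\le a\le b\le n$, and let $J\subset\mathcal T$ be a nonrandom interval of at most $a$ dates. The probability that some date in $J$ has no crossing in $[a,b]$ is $\prec\sqrt{a/b}$.*

The bound in part 2 is trivially valid when $a>b$.

**Lemma A.4.** *Let $(W_1,W_2)$ be a standard planar Brownian motion and $\underline R\le b\le n/K^3$. With probability $\succ\sqrt{\underline R/b}$, there is a time $\zeta\in[b,n/K]$ such that:*

1. *$W_1(v)\ge\sqrt v/K^2$ on $[\underline R,b]\cup[\zeta,nK]$;*
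2. *$\|(W_1(v),W_2(v))\|\ge\max\{\sqrt b/(2\log T),\,v/\sqrt n\}$ on $[b,\zeta]$.*

### Proof of Theorem 1

Fix $t$ and $R\in\Theta\cup\{R_0\}$. Write $\Lambda_s=\Lambda(s/T)$, $\tau_s=(s-t)/T$ and $\rho=\rho(R)$. Let $X$ have columns $x_s$ and $F$ have rows $f_s^\top$, for $s$ in the window. Let $U$ contain the leading $r$ orthonormal eigenvectors of $XX^\top/(NR)$, with diagonal eigenvalue matrix $\Xi$.

*Step 1: the estimated loading space.* By Assumption 2(b), the matrix $(e_s^\top e_{s'}/(NR))_{s,s'}$ has norm at most $C/R+\kappa N^{-1/2}$. Hence
$$\|X-\Lambda_tF^\top\|/\sqrt{NR}\le\kappa\theta,\qquad \theta=R/T+R^{-1/2}+N^{-1/4}\le T^{-c}.$$
The matrix $\Lambda_tF^\top/\sqrt{NR}$ has rank $r$, and its $r$th singular value is at least $c$. Weyl's inequality gives $\|\Xi^{-1}\|\le C$.

By Wedin (1972), if a rank-$r$ matrix with $r$th singular value $\sigma$ is perturbed by at most $\epsilon\le\sigma/2$, the projector onto its leading $r$ left singular vectors moves by $O(\epsilon/\sigma)$. Thus $UU^\top$ is within $\kappa\theta$ of the projector onto the columns of $\Lambda_t$.

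Put $H_s=U^\top\Lambda_s/\sqrt N$. It follows that $\|H_t^{-1}\|\le C$. Since $\theta R/T\le C\rho$, a Taylor expansion gives
$$H_t^{-1}H_s-I=(\Lambda_t^\top UU^\top\Lambda_t)^{-1}\Lambda_t^\top UU^\top(\Lambda_s-\Lambda_t)=\tau_sG(t/T)+O(\kappa\rho).$$

*Step 2: the estimated factors.* As in Bai (2003), we use the eigenvector equation:
$$\frac{U^\top e_s}{\sqrt N}=\Xi^{-1}\frac1R\sum_{j}\frac{U^\top x_j}{\sqrt N}\,\frac{x_j^\top e_s}N .$$
Here $\|x_j\|\le\kappa\sqrt N$ and $|x_j^\top e_s|/N\le\kappa N^{-1/2}+|\gamma_{js}|$. The expression is therefore $O(\kappa\rho)$, and
$$\hat f_s:=H_t^{-1}U^\top x_s/\sqrt N=f_s+\tau_sG(t/T)f_s+O(\kappa\rho).\tag{A.3}$$
The principal components are an invertible linear transformation of $\hat f_s$. We may thus compute the forecasts from $\hat z_s=(\hat f_s^\top,w_s^\top)^\top$. By (A.3),
$$y_{s+1}=\{\delta(t/T)+\tau_sd_t\}^\top\hat z_s+\varepsilon_{s+1}+O(\kappa\rho).\tag{A.4}$$

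*Step 3: the regressions.* Summation by parts on $\mathcal G$, together with $\sqrt R/T\le\rho$, gives
$$\frac1R\sum\hat z_s\hat z_s^\top=\Sigma+O\big(\kappa(R^{-1/2}+R/T+\rho)\big),$$
$$\frac1R\sum\tau_s\hat z_s\hat z_s^\top=-\frac R{2T}\Sigma+O(\kappa\rho),\qquad \frac1R\sum\hat z_s\varepsilon_{s+1}=\frac{S_t-S_{t-R}}R+O(\kappa\rho).$$
Because $(R^{-1/2}+R/T)^2\le2\rho$, the least-squares coefficient equals $\delta(t/T)+\Delta_t(R)+O(\kappa\rho)$. Multiplying by $\hat z_t=z_t+O(\kappa\rho)$ proves the first claim.

For the pilot, use the regressors $\hat z_s$ and $(s-t)\hat z_s/R_0$. Their normalized Gram matrix is
$$\begin{pmatrix}1&-1/2\\-1/2&1/3\end{pmatrix}\otimes\Sigma+o(1).$$
The first term of (A.4) lies in their span. The remaining terms have normalized score $O(\kappa(R_0^{-1/2}+\rho(R_0)))=O(\kappa\rho_0)$. This proves the second claim. ∎

### Proof of Theorem 2

*Step 1: a bound that ignores turnover.* Fix $t<T$ in $\mathcal T$. Condition on a realization of $(z_s,e_s)_s$ satisfying the inequalities in Assumptions 2 and 5(b). Such realizations have probability at least $c$.

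Let $\varsigma=-\operatorname{sign}(z_t^\top d_t)$. Choose coordinates for the motion in Lemma A.1 so that $W_1$ points along $\varsigma\Sigma^{-1/2}z_t$. Theorem 1 and (A.1) give
$$\varsigma D_t(R)=c_1W_1(R)/R+c_2R/T+O\big(T^{-c}(R^{-1/2}+R/T)\big),$$
with $c\le c_1,c_2\le\kappa$. Using (A.2) for long windows, we obtain
$$D_t(R)^2\succ1/n\quad\text{if }W_1(R)\ge\sqrt R/K^2\text{ or }R\ge nK.\tag{A.5}$$
By Lemma A.2 on $[\underline R,nK]$, this applies to all candidates at once with probability $\succ\sqrt{\underline R/n}$. Every schedule therefore satisfies
$$\mathcal L\succ\sqrt{\underline R}\,n^{-3/2}.\tag{A.6}$$

*Step 2: the case $p\ge2$.* Let $(W_1,W_2)$ be the coordinates in the plane spanned by $\Sigma^{-1/2}z_t$ and $\Sigma^{-1/2}z_{t+1}$. Fix $b\in[\underline R,n/K^3]$ and work on the event of Lemma A.4. Write $R=R_t$ and $R'=R_{t+1}$, and suppose that $|R'-R|\le b/K$.

If $R\notin[b,\zeta]$, then (A.5) gives $\ell_t\succ1/n$. If $R\in[b,\zeta]$, then Theorem 1 and the increment bound for $S$ give
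$$\begin{pmatrix}RD_t(R)\\R'D_{t+1}(R')\end{pmatrix}=(z_t,z_{t+1})^\top\Sigma^{-1/2}W(R)+O\Big(\kappa\Big\{\sqrt{\frac bK}+R^{1/4}+\frac R{\sqrt N}+\frac{R^2}T\Big\}\Big).$$
The leading term has norm at least $c(\sqrt b/\log T+R/\sqrt n)$. The remainder is of smaller order, because
$$R^{1/4}\le T^{-\eta/2}\sqrt b,\qquad N^{-1/2}\le T^{-\eta/2}n^{-1/2},\qquad R/T\le n^{-1/2}/K .$$
Since $R'\le2R$, it follows that $\ell_t+\ell_{t+1}\ge c/n$.

Thus, on an event of probability $\succ\sqrt{\underline R/b}$, every choice of the two windows satisfies
$$n(\ell_t+\ell_{t+1})+|R_{t+1}-R_t|/b\succ1 .$$
Taking expectations and averaging over $t$ yields
$$n\mathcal L+V/b\ge\sqrt{\underline R/b}\,/K_1,$$
where $K_1$ is a power of $\log T$ that does not depend on $b$.

Take $b=\max\{\underline R,4K_1^2V^2/\underline R\}$. If $b\le n/K^3$, the last display gives $n\mathcal L\succ\sqrt{\underline R/b}$. Otherwise (A.6) gives the same bound. Finally, $\sqrt{\underline R/b}\succ\min\{1,\underline R/V\}$.

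*Step 3: the case $p=1$.* By Assumption 5(a), we may suppose that $d<0$ on $[1/2,1]$, replacing $y$ by $-y$ if necessary. Call $t$ a *record* if
$$\Sigma^{-1/2}(S_t-S_{t-R})\ge\sqrt R/(2\log T)\quad\text{for all integers }R\in[\underline R/2,nK].$$
By Lemmas A.1 and A.2, each date is a record with probability $\succ\sqrt{\underline R/n}$. Three facts hold on $\mathcal G$.

(a) An interval of $m\le n$ dates contains $\prec\sqrt{m\underline R}$ records. This is trivial for $m\le\underline R$. Otherwise take a maximal $\underline R$-separated set of its records. Between successive members, $S$ rises by at least $c\sqrt{\underline R}/\log T$, while its total oscillation is at most $\kappa\sqrt m$. The set therefore has $\prec\sqrt{m/\underline R}$ members, and every record is within $\underline R$ of one of them.

(b) An interval of $m\ge K$ dates contains at least $m/\kappa$ dates with $f_s^2\ge\Sigma/2$. Indeed, $\sum f_s^2\ge3\Sigma m/4$ and $f_s^2\le\kappa$.

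(c) Suppose that $t$ is a record, $R\in\Theta$, $0\le s-t\le2R/K$ and $f_s^2\ge\Sigma/2$. Then $D_s(R)^2\succ1/\min(R,n)$. For $R\le nK$, splitting the sum at $t$ gives $S_s-S_{s-R}\ge c\sqrt R/\log T$, and the drift term is also positive. For $R>nK$, the drift dominates by (A.2). In both cases, Theorem 1 and (A.1) give the claim.

Fix $\Gamma\in[nK,n^2K/\underline R]$ and let $R_*=\sqrt{\Gamma\underline R/K}\le n$. For a record $t\le T-n$, let $\tilde R$ be the point of $[R_*,n]$ nearest to $R_t$. Set
$$m=\tilde R^2/\Gamma\in[\underline R/K,\tilde R/K],\qquad J=\{t,\dots,t+\lfloor m\rfloor\}.$$

Suppose that the schedule's total variation on $J$ is below $\tilde R/2$. Then $\min(R_s,n)\le3\tilde R/2$ for $s\in J$. Also $m\le2R_s/K$: if $R_t\le R_*$ then $m=\underline R/K$, and otherwise $R_s\ge\tilde R/2$. Facts (b) and (c) give $\sum_{s\in J}\ell_s\succ m/\tilde R=\tilde R/\Gamma$.

Whether or not the variation is below $\tilde R/2$, fact (a) now gives
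$$\Gamma\sum_{s\in J}\ell_s+\sum_{s,s+1\in J}|R_{s+1}-R_s|\succ\tilde R=\sqrt{\Gamma m}\succ\sqrt{\Gamma/\underline R}\;\#\{\text{records in }J\}.$$
Cover the records in $\mathcal T\cap[1,T-n]$ by disjoint intervals of this form, always starting at the first uncovered record. Summing and taking expectations gives
$$\Gamma\mathcal L+V\ge\sqrt{\Gamma/n}\,/K_1,$$
where $K_1$ is a power of $\log T$ that does not depend on $\Gamma$.

Take $\Gamma=n\max\{K,4K_1^2V^2\}$. If $\Gamma\le n^2K/\underline R$, we obtain $\mathcal L\succ(n\Gamma)^{-1/2}$. Otherwise (A.6) gives the same bound. Since $(n\Gamma)^{-1/2}\succ n^{-1}\min\{1,1/V\}$, the proof is complete. ∎

### Proof of Theorem 3

The fixed window $n$ has loss at most $\kappa/n$ on $\mathcal G$. We show that Rules A and B satisfy
$$\mathcal L\le K_1\chi,\qquad \mathcal V\le K_1\omega/(n\chi),\tag{A.7}$$
where $K_1$ is a power of $\log T$ that does not depend on $\chi$. The upper bound then follows by taking $\chi=\max\{\chi_0,K_1\omega/(nV)\}$, or the fixed window if this value exceeds $1/n$.

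*Step 1: Rule A.* Here $b\in[\underline R,n]$ and $\chi=n^{-1}\sqrt{\underline R/b}$. For $\phi\in[K\rho_0^2,1/n]$, put $a_\phi=\max\{\underline R,\sqrt{K/\phi}\}$. By Lemma A.3(1), $\Phi_t>\phi$ excludes a crossing in $[a_\phi,nb\phi/2]$. Lemma A.3(2) and $\underline R\ge\sqrt n$ give
$$\mathrm E\min\{\Phi_t,1/n\}\prec\rho_0^2+\int_0^{1/n}\frac{\sqrt{\underline R}+\phi^{-1/4}}{\sqrt{nb\phi}}\,d\phi\prec\chi .$$
At $\phi=1/n$ we have $a_\phi=\underline R$. Applying Lemma A.3(2) to a whole block shows that the block contains a switch with probability $\prec\sqrt{\underline R/b}=n\chi$.

Before a switch, $\ell_t\le2\Phi_t+\kappa\rho_0^2$ and $R_t\le nb\Phi_t$. After a switch, $\ell_t\le\kappa/n$. Hence $\mathcal L\prec\chi$.

The total variation is at most twice the sum of the windows used before switches, plus $2n$ for each switch. Since $\underline Rb\ge n$,
$$\mathcal V\prec nb\chi+\frac n{\underline R}\sqrt{\frac{\underline R}b}\le2\sqrt{\underline Rb}=\frac{2\underline R}{n\chi}.$$

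*Step 2: Rule B.* Here $a\in[\underline R,n]$. For $R\in[a,n]$, we have $T^{2\eta}\le m(R)\le R$ and $m(R)/R^2\ge\chi\ge K\rho_0^2$. By Lemma A.3(1), every crossing in $[a,n]$ passes the rule's test.

By (A.3), $(\tilde f_t^0)^2=f_t^2/\Sigma+o(1)$ uniformly. Thus $|f_t|\ge c$ at each review. By fact (b) above, a review is delayed by at most $\lceil K\rceil$ dates.

If $R$ passes the test at review date $t$, Theorem 1 gives $|\Delta_t(R)|\le\kappa\sqrt{m(R)}/R$. Until the next review, $\Delta_s(R)$ moves by at most $\kappa\sqrt{m(R)}/R$. The loss at each of these $O(m(R))$ dates is therefore at most $\kappa m(R)/R^2$.

Consider the windows in $[R,2R)$, where $R=2^ja\le n$. Divide $\mathcal T$ into blocks of $\lfloor m(R)\rfloor$ dates. In each block, the test selects such a window at most once. It can do so only if some date in the block has no crossing in $[2R,n]$. By Lemma A.3(2), the expected number of these selections per date is $\prec\sqrt{R/n}/m(R)$.

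A change of window costs at most the sum of the old and new sizes. The contributions of this class to $\mathcal L$ and $\mathcal V$ are therefore bounded, up to logarithmic factors, by
$$\sqrt{\frac Rn}\,\frac{m(R)}{R^2}=\chi\qquad\text{and}\qquad\sqrt{\frac Rn}\,\frac R{m(R)}=\frac1{n\chi}.$$
There are $O(\log T)$ classes.

The same argument with blocks of $\lfloor a\rfloor$ dates shows that reviews at which no window passes occur at rate $\prec\sqrt{a/n}/a$. They contribute $\prec\sqrt{a/n}/n=\chi$ to $\mathcal L$ and $\prec\sqrt{n/a}=1/(n\chi)$ to $\mathcal V$. The dates before the first review are negligible. This proves (A.7).

*Step 3: the converse.* Take constant loadings and i.i.d. standard Gaussian vectors $(z_t,e_t)$. With $\delta(u)=(1+u,0,\dots,0)^\top$, Assumption 5 holds, so $\mathcal L\succ\psi(V)$. In this model, $\mu_t$ is Gaussian given the observations up to $t$, with variance at least $c/N$. Every feasible schedule therefore has $\mathcal L\ge c/N$.

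The remaining term follows from the standard bump construction. Let $h=T^{-1/5}$, and let $\varphi$ be smooth, supported on $[0,1]$ and positive inside. Let the first coordinate of $\delta(u)$ be $\sum_j\pm h^2\varphi(u/h-j)$.

Conditionally on regressors satisfying Assumption 2(a), flipping one sign changes the law of the data by a Kullback–Leibler divergence $O(Th^5)=O(1)$. It changes $\mu_t$ by at least $ch^2$ if $t/T$ is in the middle half of that bump and $|f_{t1}|\ge1$. Le Cam's two-point bound, averaged over signs and dates, gives $\mathcal L\ge ch^4$ for some choice of signs. ∎

### Proof of Theorem 4

*Step 1: the limit.* Let $Z(v)=\|W(v)/v+v\iota\|^2$ and $M=\inf_{v>0}Z(v)$. Then $\mathrm EM\le\mathrm EZ(1)<\infty$.

For $p\ge3$, Dvoretzky and Erdős (1951) show that, almost surely, $\|W(v)\|\ge\sqrt v/\log^2v$ for all large $v$. Time inversion gives the same bound for all small $v$. Moreover, $Z(v)/v^2\to1$ as $v\to\infty$. The process $Z$ has no zero, by the Cameron–Martin theorem and the fact that $W$ does not hit points. Hence
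$$\inf_{v>0}\frac{Z(v)\log^4(2+1/v)}{v^{-1}+v^2}>0\quad\text{almost surely}.\tag{A.8}$$
In particular, $c_p>0$.

Set $\nu_t=T^{2/3}(d_t^\top\Sigma d_t/4)^{-1/3}\asymp n$. By Lemma A.1 and Brownian scaling, for each $t$ there is a copy of $Z$ such that, uniformly over $R\in\Theta$,
$$\nu_t\,\Delta_t(R)^\top\Sigma\Delta_t(R)=Z(v)+O\big(T^{-c}(v^{-1}+v^2)\big),\qquad v=R/\nu_t.\tag{A.9}$$

*Step 2: the lower bound.* Divide $\mathcal T$ into blocks of $\lceil K\rceil$ dates. Call a block stable if the schedule's variation on it is at most $\underline R/K$. By Markov's inequality, the expected proportion of unstable blocks is $O(K^2V/\underline R)=o(1)$.

Consider a stable block with first date $t$, and let $R=R_t$. Theorem 1 and the increment bound for $S$ give, throughout the block,
$$D_s(R_s)=z_s^\top\Delta_t(R)+O\big(\kappa K^{-1/2}(R^{-1/2}+R/T)\big).$$
The block average of $z_sz_s^\top$ is $\Sigma+O(\kappa K^{-1/2})$, and no loss is truncated on $\mathcal G$. By (A.9), the average loss on the block is
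$$\nu_t^{-1}\big\{Z(v)+O\big(K^{-1/3}(v^{-1}+v^2)\big)\big\}.$$

By (A.8), with probability tending to one, $Z(v)\ge K^{-1/4}(v^{-1}+v^2)$ for all $v\ge1/T$. The average loss is then at least $(1-o(1))M/\nu_t$. Since $M$ has a fixed integrable law, removing events of average probability $o(1)$ changes its average expectation by $o(1)$. Averaging over blocks gives $\mathcal L\ge(1-o(1))c_pA_TT^{-2/3}$.

*Step 3: Rule C.* Its turnover is $O(K\log T)\le K^2$. The first and last blocks are negligible. Let $t$ be the first date of any other block. For $s$ in that block or the preceding one, and $R\in[n/\log T,n\log T]$,
$$D_s(R)=z_s^\top\Delta_t(R)+O\big(\kappa(Kn)^{-1/2}\big).$$
The same holds for $\hat y_{s+1,R}-\ddot y_{s+1}$, because $\rho_0\le T^{-c}n^{-1/2}$.

By Assumption 2(a) and (A.9), the criterion and the subsequent average loss both equal $\nu_t^{-1}\{Z(R/\nu_t)+o(1)\}$, uniformly in $R$. The points $R/\nu_t$ become dense in $(0,\infty)$, so the minimum of $Z$ over them tends to $M$. This minimum is dominated by the integrable variable $\sup_{1\le v\le2}Z(v)$. Its expectation therefore tends to $c_p$, uniformly in $t$. Averaging over blocks completes the proof. ∎

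### Proof of Lemma A.1

Going backward from $t$, group the summands of $\Sigma^{-1/2}S_t$ into blocks of lengths $1,2,3,\dots$. The $j$th block sum can be written as $Q_j^{1/2}\xi_j$, with independent standard Gaussian vectors $\xi_j$. Assumption 2(a) gives $\|Q_j-jI\|\le\kappa\sqrt j$, and hence $\|Q_j^{1/2}-\sqrt jI\|\le\kappa$.

Give $W$ the increment $\sqrt j\,\xi_j$ over the $j$th block, and interpolate with independent Brownian bridges. After $j$ blocks, the difference between the two processes is centered Gaussian with variance at most $\kappa j$. Increments within the next block obey the same variance bound. Since $j\asymp\sqrt v$, Gaussian maximal inequalities and a union bound give the first claim. The same inequalities on dyadic intervals give the second. ∎

### Proof of Lemma A.2

Square-root boundaries go back to Breiman (1967). We use a change-of-measure argument of the kind found in Aurzada and Dereich (2013).

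Denote the probability by $P_g$. The arcsine law gives $P_0=\pi^{-1}\arcsin\sqrt{a/b}$. The shift $h(v)=g\min\{v/\sqrt a,\sqrt v\}$ satisfies
$$\int_0^bh'(v)^2\,dv=g^2\big(1+\tfrac14\log(b/a)\big)\le C/\log T .$$
The Cameron–Martin densities for $\pm h$ are therefore bounded in $L^j$ for $j=\log T$. Hölder's inequality gives $P_g\le CP_0^{1-1/j}$ and $P_0\le CP_g^{1-1/j}$. Since $P_0\ge cT^{-1/2}$, it follows that $P_g\asymp P_0$. ∎

### Proof of Lemma A.3

For part 1, the increments of $R\mapsto Rz_t^\top\Delta_t(R)$ are at most $\kappa$ in absolute value. At a crossing, therefore, $|z_t^\top\Delta_t(R)|\le\kappa/R$. Now apply Theorem 1, noting that $R^2/T^2\le\rho_0$.

For part 2, we may assume $b\ge K^2a$. Construct $W$ by Lemma A.1 at the first date $t_0$ of $J$. Suppose that $t\in J$ has no crossing in $[a,b]$. Then a unit vector $u$ parallel to $\Sigma^{-1/2}z_t$ satisfies
$$u^\top\Sigma^{-1/2}(S_t-S_{t-R})\ge-CR^2/T\quad\text{for all integers }R\in[a,b].$$
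For $v\in[Ka,b/K]$, take $R=\lfloor v\rfloor+t-t_0$. This gives
$$u^\top W(v)\ge-\kappa\big(\sqrt a+v^{1/4}+v^2/T\big)\ge-\sqrt v/(2\log T).$$

Fix a net of the unit sphere with mesh $1/(2\log^2T)$ and cardinality $\prec1$. Because $\|W(v)\|\le\sqrt v\log T$, some $u'$ in the net satisfies $u'^\top W(v)\ge-\sqrt v/\log T$ throughout $[Ka,b/K]$. Lemma A.2 and a union bound complete the proof. ∎

### Proof of Lemma A.4

Let $\varrho_j=2^j\sqrt b/\log T$, and let $m$ be the first index with $\varrho_m\ge\sqrt n/K$. Then $1\le m\le C\log T$ and $\sqrt{bK}\le\varrho_m<2\sqrt n/K$. Write $W=(W_1,W_2)$, and let $\sigma_j$ be the first time $v\ge b$ at which $\|W(v)\|\ge\varrho_j$. We impose four conditions in turn and use the strong Markov property.

1. Require $W_1(v)\ge\sqrt v/\log T$ on $[\underline R,b]$, and $\|W(b)\|<\varrho_m$. By Lemma A.2 and a Gaussian tail bound, this has probability at least $c\sqrt{\underline R/b}$. It implies $\sigma_0=b$.

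2. For $0\le j<m$, put $k_j=\min\{j+1,m-j\}$ and require $\|W\|>2^{-k_j}\varrho_j$ on $[\sigma_j,\sigma_{j+1}]$. Since $\log\|w\|$ is harmonic, the conditional probability is at least $k_j/(k_j+1)$. Each value of $k_j$ occurs at most twice, so the product is at least $(m+1)^{-2}$.

3. After $\sigma_m$, require $W$ to reach $\{w_1\ge2\varrho_m\}$ before leaving the annulus $\varrho_m/2<\|w\|<4\varrho_m$. Let $\zeta$ be the hitting time. By scaling and Harnack's inequality, the conditional probability is at least $c$.

4. Require $W_1\ge\varrho_m$ on $[\zeta,\zeta+nK]$. By the reflection principle, the conditional probability is at least $c\varrho_m/\sqrt{nK}\ge cK^{-3/2}$.

These conditions hold together with probability $\succ\sqrt{\underline R/b}$. The first and fourth give part 1 of the lemma.

Exit times from discs have exponential tails, and $b=\varrho_0^2\log^2T$. After discarding probability $O(T^{-4})$, we therefore have $\sigma_{j+1}\le C\varrho_j^2\log^2T$ for all $j<m$, and $\zeta\le C\varrho_m^2\log^2T\le n/K$. For $v\in[\sigma_j,\sigma_{j+1}]$, the second condition gives
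$$\|W(v)\|\ge\max\Big\{\frac{\varrho_0}2,\frac{\varrho_j^2}{\varrho_m}\Big\},\qquad \frac{\varrho_j^2}{\varrho_m}\ge\frac{cKv}{\sqrt n\log^2T}\ge\frac v{\sqrt n}.$$
On $[\sigma_m,\zeta]$, the same conclusion follows from $\|W\|\ge\varrho_m/2$. This proves part 2. ∎
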